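# CONVERGENCE RATES FOR UNFOLDING PARTICLE SIZES FROM PROFILE AREAS: NO CONVEX SHAPE IMPROVES ON THE RATE FOR SPHERES

Claude

*Autonomous unpublished manuscript*

Running head: Unfolding Convex Particles.

AMS subject classifications. Primary 62G05, 52A22; secondary 62C20, 45E10, 44A12.

Key words and phrases. Stereology, Abel's equation, convex body, method of regularization, minimax rate, Radon transform.

## SUMMARY

Isotropically oriented particles of known convex shape are cut by a plane, and the areas of the profiles are recorded. The size density solves an integral equation, which is Abel's equation when the particles are spheres. We prove that, up to an absolute constant, the kernel of every convex body smooths at least as much as Abel's. No regularity of the boundary is assumed.

Now suppose the sampling is Poisson, the sizes are bounded away from 0 and ∞, and the size density has $k$ square integrable derivatives. For a section of area $b$, no convex shape has a minimax integrated squared error of smaller order than the spherical rate $b^{-k/(k+1)}$. That rate is attainable only if the maximal section area is constant on a set of directions of positive measure. For $C^2$ bodies of positive curvature this condition is also sufficient, and a regularized histogram attains the rate. There are also $C^\infty$ convex bodies, arbitrarily near the ball, for which no polynomial rate holds.

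## 1. Introduction.

The size distribution of particles in an opaque medium must often be inferred from a planar section. Nychka and Cox (1989) showed that convergence rates of regularized solutions of integral equations are governed by the eigenvalues of $KRK^*$, where $K$ is the integral operator and $R$ is the operator of the reproducing kernel. They applied this to histograms of profile areas of spheres, for which $K$ is Abel's operator. Real particles are seldom spheres, and every shape has its own $K$. We ask how good, and how bad, the rate can be as the shape ranges over all convex bodies.

Let $C\subset\mathbb R^3$ be a convex body (compact, with interior points), and let $\sigma$ be the uniform probability on $S^2$. Put
$$A(\theta,s)=\operatorname{area}\{x\in C:x\cdot\theta=s\},\qquad M(\theta)=\log\max_sA(\theta,s).$$
The set $\{A>0\}$ has measure $\bar w$, the mean width of $C$, under $d\sigma\,ds$. Let $\nu$ be the law of $\log A$ under the normalized measure on this set, and define
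$$(Kg)(z)=\int g(z-y)\,\nu(dy).\tag{1.1}$$

A particle of log size $x$ is a uniformly rotated copy of $e^{x/2}C$. Suppose the centers form a Poisson process, with $\gamma(x)dx$ particles of log size in $dx$ per unit volume. Put $g(x)=\bar we^{x/2}\gamma(x)$. The stereological equation (Santaló, 1976, Chapter 16; van der Jagt, Jongbloed and Vittorietti, 2024) leads to the following model for a section of area $b$.

**I.** *The logarithms of the profile areas form a Poisson process on $\mathbb R$ with intensity $bKg$. The body $C$ is known, and only the areas are observed.*

**II.** *For an integer $k\ge1$, let $\mathcal X$ consist of the functions in the Sobolev space $W_2^k(\mathbb R)$ that vanish outside $[0,1]$. The unknown function lies in*
$$\mathcal G=\{g\in\mathcal X:\ g\ge0,\ \|g^{(k)}\|_2\le1\}.$$

The minimax risk is
$$\mathcal R_b(C)=\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|_2^2 .$$

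Let $Y$ be the histogram of the log areas with bins of width $\Delta$, so that its height on a bin is the count divided by $b\Delta$. The regularized histogram estimate $\hat g_\lambda$ minimizes
$$\|Y-Kh\|_2^2+\lambda\|h^{(k)}\|_2^2,\qquad h\in\mathcal X.\tag{1.2}$$

For the ball of unit equatorial area we write $\nu_\circ$ and $K_\circ$. The density of $\nu_\circ$ is $\frac12e^y(1-e^y)^{-1/2}$ for $y<0$, so $K_\circ$ is Abel's operator in logarithmic variables. This is the problem of Wicksell (1925). Its minimax theory is treated by Johnstone and Silverman (1991), Antoniadis, Fan and Gijbels (2001) and Golubev and Enikeeva (2001).

Much less has been published for other shapes. Kiseľák and Baluchová (2019) invert the equation by Mellin transforms. Van der Jagt et al. (2023) show that $\nu$ has a density for strictly convex bodies and for polytopes. The same authors (2024) prove identifiability and consistency under conditions on that density. We know of no earlier bound on the smoothness of $\nu$, or on the rate, that holds for all convex bodies. For chord lengths one can use the average decay of the Fourier transform of $1_C$ (Brandolini, Hofmann and Iosevich, 2003), but we know of no such link for areas.

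We write $f\lesssim f'$ if $f\le cf'$ for a constant $c$, and $f\asymp f'$ if this holds in both directions. We write $f\ll f'$ if $f/f'\to0$. Fourier transforms are denoted by $\tilde\nu(t)=\int e^{ity}\nu(dy)$. The translate of $\nu$ by $\epsilon$ is $\nu^\epsilon$, and $\|\cdot\|_{TV}$ is the total variation norm.

**Theorem 1.1.** *There is an absolute constant $c_0$ such that, for every convex body in $\mathbb R^3$,*
$$\|\nu-\nu^\epsilon\|_{TV}\le c_0\sqrt\epsilon,\qquad\epsilon>0.\tag{1.3}$$
*The same constant serves for the volumes of hyperplane sections of convex bodies in every dimension $d\ge3$.*

The exponent cannot be improved, since $\nu_\circ[-\epsilon,0]=(1-e^{-\epsilon})^{1/2}$.

**Corollary 1.2.** *There is an absolute constant $c_1$ such that $\|Kh\|_2^2\le c_1\|K_\circ h\|_2^2$ for every convex body in $\mathbb R^3$ and every $h\in L_2$. If $R$ is the operator of any continuous reproducing kernel on $[0,1]$, the ordered eigenvalues satisfy*
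$$\mu_j(KRK^*)\le c_1\,\mu_j(K_\circ RK_\circ^*),\qquad j\ge1.$$

Say that $C$ has a *plateau* if $\sigma\{M=z\}>0$ for some $z$.

**Theorem 1.3.** *Assume* I *and* II, *and let $b\to\infty$.*

(a) *For every convex body, $\mathcal R_b(C)\gtrsim b^{-k/(k+1)}$.*

(b) *For every convex body without a plateau, $\mathcal R_b(C)\gg b^{-k/(k+1)}$.*

(c) *Suppose $C$ has a plateau and a $C^2$ boundary of positive Gaussian curvature. If $\lambda=b^{-(2k+1)/(2k+2)}$ and $\Delta^2\le\lambda$, then*
$$\sup_{g\in\mathcal G}E\|\hat g_\lambda-g\|_2^2\asymp\mathcal R_b(C)\asymp b^{-k/(k+1)}.$$

*The constants may depend on $C$ and $k$.*

**Corollary 1.4.** *Assume* I *and* II. *Among centrally symmetric convex bodies with real analytic boundary, $\mathcal R_b(C)\lesssim b^{-k/(k+1)}$ holds for balls and for no others.*

**Theorem 1.5.** *There are centrally symmetric convex bodies of revolution, with positive curvature and with radial function arbitrarily close to 1 in the $C^\infty$ topology, such that under* I *and* II
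$$\limsup_{b\to\infty}b^{a}\,\mathcal R_b(C)=\infty\qquad\text{for all }a>0\text{ and all }k\ge1.$$

**Remarks.** Convexity cannot be dropped from Theorem 1.1. Half of the planes meeting the shell $1\le|x|\le2$ cut it in area exactly $3\pi$, so its $\nu$ has an atom. For convex bodies, (1.3) implies in particular that $\nu$ has a density, a question raised by van der Jagt et al. (2024).

Because $c_0$ is absolute, Theorem 1.1 and Corollary 1.2 pass to mixtures of the laws $\nu$. They therefore cover random convex shapes that are independent of size.

Nonspherical bodies satisfying (c) appear in Section 5. There are even nonspherical bodies with constant $M$ (Nazarov, Ryabogin and Zvavitch, 2014). We do not claim that a plateau is sufficient without the smoothness assumed in (c).

The idea behind Theorem 1.1 is geometric. A singularity stronger than Abel's requires the area to be nearly constant as the plane is translated. The body is then locally almost a cylinder, and tilting a normal section of a cylinder by $\varphi$ multiplies its area by $\sec\varphi$. So the area cannot be flat under both motions.

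Section 2 turns this idea into a differential inequality and integrates it. Section 3 applies the result to the kernel, and Section 4 derives the convergence rates. Section 5 constructs the bodies of Theorem 1.5.

## 2. Plane integrals of log-concave functions.

All constants in this section and the next are absolute. We use the theorem of Prékopa (1973) that marginals and convolutions of log-concave functions are log-concave.

For a log-concave function $F$ on $\mathbb R^3$, let $A(\theta,s)$ be its integral over the plane $x\cdot\theta=s$. Put $u=\log A$ and $M(\theta)=\sup_su(\theta,s)$. Integrals over $\Omega=S^2\times(-1,1)$ are taken with respect to $d\sigma\,ds$. We begin with smooth functions.

**Assumption A.** *$F\in C^\infty(\mathbb R^3)$ is log-concave and is positive exactly on the open unit ball.*

Under A, $u$ is smooth on $\Omega$. Let $\alpha$ and $H$ be its gradient and Hessian on the sphere, and put
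$$\beta=u_s,\qquad\kappa=-u_{ss},\qquad G=|\alpha|^2+\beta^2 .$$

**Lemma 2.1.** *Under* A, *$\kappa\ge0$ and*
$$|\nabla_\theta\beta|+\|H-(1+s\beta)\mathrm{Id}\|\lesssim\kappa+G.\tag{2.1}$$

The proof differentiates the quantile parametrization used by Henstock and Macbeath (1953) for the Brunn–Minkowski inequality, and keeps the remainder terms.

*Proof.* Let $\theta(\varphi)$ be a great circle with unit speed. Since $H$ is symmetric, it suffices to bound $|u_{\varphi s}|$ and $|u_{\varphi\varphi}-1-s\beta|$ by a multiple of $\kappa+u_\varphi^2+\beta^2$.

Integrate $F$ in the direction normal to the plane of the circle. This gives a smooth log-concave function $f$ on $\mathbb R^2$, positive exactly on the open unit disc. Write $f(s\theta+x\dot\theta)=e^{-V(x,s)}$, where $V$ is convex and also depends on $\varphi$. For $|s|<r<1$, put
$$l(s)=(r^2-s^2)^{1/2},\qquad A_j=\int_{-l}^lx^je^{-V}dx .$$
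As $r\uparrow1$, $A_0$ and its derivatives converge to those of $A$. We may therefore take $u=\log A_0$. Primes denote $\partial_s$.

*Step 1.* Define the smooth function $X(y,s)$, $0\le y\le1$, by $\int_{-l}^Xe^{-V}dx=yA_0$. Put $p=1/X_y=e^{-V(X,s)}/A_0$. Then $p_y=-V_x(X,s)$ and
$$u=\log X_y-V(X,s).$$
Differentiating twice in $s$ gives
$$-\kappa=pX_y''-(pX_y')^2-V_xX''-(V_{xx}X'^2+2V_{xs}X'+V_{ss}).$$
The last bracket is nonnegative, so
$$(pX'')_y\ge(pX_y')^2-\kappa.\tag{2.2}$$

Since $X(0,s)=-l$ is convex and $X(1,s)=l$ is concave, $pX''$ is nonnegative at $y=0$ and nonpositive at $y=1$. Integrating (2.2) over $[0,1]$, $[0,y]$ and $[y,1]$ yields
$$\int_0^1(pX_y')^2dy\le\kappa,\qquad|pX''|\le\kappa .$$
Thus $\kappa\ge0$, and
$$\int_0^1|X''|\,dy\le\kappa\int_0^1X_y\,dy\le2\kappa.\tag{2.3}$$

The function $p$ is concave in $y$, and $\max p\ge\frac12$ because $\int dy/p\le2$. Hence $p\ge\frac12\min(y,1-y)$. Integration by parts and Cauchy–Schwarz give Hardy's inequality
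$$\int_0^1\{W-W(\tfrac12)\}^2dy\le4\int_0^1\min(y,1-y)^2W_y^2\,dy .$$
Taking $W=X'$, we obtain
$$\int_0^1X'^2dy\le\Big(\int_0^1X'dy\Big)^2+16\kappa.\tag{2.4}$$

*Step 2.* We have $\partial_\varphi e^{-V}=(s\partial_x-x\partial_s)e^{-V}$. Multiply by $1$ or $x$ and integrate. The boundary terms cancel because $ll'=-s$, and
$$\partial_\varphi A_0=-A_1',\qquad\partial_\varphi A_1=-sA_0-A_2' .$$
Let $m_j=A_j/A_0=\int_0^1X^jdy$. The last identities give
$$\begin{aligned}
u_\varphi&=-m_1'-m_1\beta,\\
u_{\varphi s}&=-m_1''-m_1'\beta+m_1\kappa,\\
u_{\varphi\varphi}&=1+s\beta-u_\varphi^2+m_2''+2m_2'\beta+m_2(\beta^2-\kappa).
\end{aligned}\tag{2.5}$$

Put $S=\kappa+u_\varphi^2+\beta^2$. As $|X|\le1$, the first line of (2.5) gives $m_1'^2\le2S$. By (2.4), $\int X'^2dy\lesssim S$. Together with (2.3), this shows
$$|m_1''|+m_2'^2+|m_2''|\lesssim S .$$
The other two lines of (2.5) now give the required bounds. Q.E.D.

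We next integrate (2.1). The regularized integration by parts used below is a known device for image measures; see Nourdin and Poly (2013) and Bogachev, Kosov and Zelenov (2018). Estimates under a fixed lower bound on a derivative are given by Carbery, Christ and Wright (1999). Here Lemma 2.1 takes the place of such a bound.

**Theorem 2.1.** *Let $F$ be bounded and log-concave, and let its support be a convex body in $\{|x|\le\frac12\}$. Let $I$ be a closed interval, possibly $\mathbb R$. For $\delta,\eta\in(0,1]$, put*
$$\omega=\sigma\{\operatorname{dist}(M,I)\le2\eta\},\qquad B=\frac\omega\delta+\frac{\log(e/\delta)}\eta .$$
*Then every $\phi\in C^1(\mathbb R)$ with compact support in $I$ satisfies*
$$\Big|\int_\Omega\phi'(u)\Big|\lesssim\big(\|\phi\|_\infty+\delta^2\|\phi'\|_\infty\big)B,\tag{2.6}$$
*with the convention $\phi'(-\infty)=0$.*

*Proof.* We first prove (2.6) under A instead. Put
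$$N=G+\delta^2,\qquad P=\frac{2(\beta^2+\delta^2)}{N^2},\qquad D=1+\frac{|\beta|+\kappa}{\beta^2+\delta^2}.$$
Direct differentiation gives
$$\operatorname{div}_\theta\frac\alpha N=\frac{\operatorname{tr}H}N-\frac{2H(\alpha,\alpha)+2\beta\,\alpha\cdot\nabla_\theta\beta}{N^2},$$
$$\partial_s\frac\beta N=-\frac\kappa N+\frac{2\beta^2\kappa-2\beta\,\alpha\cdot\nabla_\theta\beta}{N^2}.$$
If $H=\mathrm{Id}$ and $\nabla_\theta\beta=0$, the first expression equals $P$, because the sphere has dimension two. Hence (2.1) implies
$$\Big|\operatorname{div}_\theta\frac\alpha N-P\Big|+\Big|\partial_s\frac\beta N\Big|\lesssim D.\tag{2.7}$$
We bound the integrals of $D$, $P$ and $1/N$ in turn.

Let $I^\eta$ be the closed $\eta$-neighborhood of $I$. For fixed $\theta$, $\beta$ is nonincreasing and $\kappa\,ds=-d\beta$. Therefore $\int D\,ds\lesssim1/\delta$.

Suppose that $\operatorname{dist}(M(\theta),I)>2\eta$ and $u(\theta,s)\in I^\eta$. Then $M-u\ge\eta$, and concavity gives $|\beta|\ge\eta/2$. The integral of $D$ over such $s$ is $\lesssim1/\eta$. Consequently
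$$\int_{u\in I^\eta}D\lesssim\frac\omega\delta+\frac1\eta.\tag{2.8}$$

Choose a smooth $\chi$ with $1_I\le\chi\le1_{I^\eta}$ and $|\chi'|\le2/\eta$. For each $s$,
$$\int\chi(u)\operatorname{div}_\theta\frac\alpha N\,d\sigma=-\int\chi'(u)\frac{|\alpha|^2}N\,d\sigma\le\frac2\eta .$$
Since $P\ge0$, (2.7) and (2.8) give
$$\int_{u\in I}P\lesssim\frac\omega\delta+\frac1\eta.\tag{2.9}$$

Next, $-\partial_\delta N^{-1}=2\delta/N^2\le P/\delta$, and $N\ge1$ when $\delta=1$. Integrating in this parameter from $\delta$ to 1 and using (2.9) gives
$$\int_{u\in I}N^{-1}\lesssim B.\tag{2.10}$$

With $\nabla$ the full gradient on $\Omega$,
$$\phi'(u)=\nabla\{\phi(u)\}\cdot\frac{\nabla u}N+\frac{\delta^2}N\phi'(u).$$
The function $\phi(u)$ has compact support in $\Omega$, so the first term can be integrated by parts. By (2.7), $|\operatorname{div}(\nabla u/N)|\lesssim P+D$. Now (2.8)–(2.10) prove (2.6) under A.

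For $F$ as in the theorem, let $n_j$ be the centered normal density with covariance $j^{-1}\mathrm{Id}$, and put
$$F_j(x)=(F*n_j)(x)\exp\Big\{-\frac1{j(1-|x|^2)}\Big\}1_{\{|x|<1\}} .$$
These functions satisfy A. The plane integrals of $F*n_j$ are Gaussian smoothings of $A(\theta,\cdot)$, and the part coming from $|x|>\frac34$ tends to zero. The remaining factor is at most 1 and tends to 1 uniformly on $|x|\le\frac34$.

It follows that $u_j(\theta,s)\to u(\theta,s)$ except at two values of $s$, and that $u_j\le M$. Hence $M_j\to M$ pointwise, and $\limsup\omega_j\le\omega$ by Fatou's lemma. Dominated convergence now gives (2.6) for $F$. Q.E.D.

## 3. Application to the stereological kernel.

*Proof of Theorem 1.1.* Let $F$ be a bounded log-concave function on $\mathbb R^3$ whose support is a convex body, and define $\nu$ from its plane integrals. Translating and dilating $F$ only shifts $\nu$ and $M$ by a common constant. We may thus assume that the support contains 0 and has diameter $\frac12$. Its mean width is then at least $\frac14$, so (2.6) holds with $\int\phi'\,d\nu$ on the left.

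Let $\epsilon\le1$, and let $\psi$ be continuous with compact support and $|\psi|\le1$. Take $I=\mathbb R$, $\eta=1$, $\delta=\sqrt\epsilon$ and $\phi(z)=\int_z^{z+\epsilon}\psi$. Then
$$\Big|\int\{\psi(z+\epsilon)-\psi(z)\}\,\nu(dz)\Big|\lesssim\epsilon\{\epsilon^{-1/2}+\log(e/\epsilon)\}\lesssim\sqrt\epsilon .$$
This is (1.3), which is trivial for $\epsilon>1$. The choice $F=1_C$ settles $d=3$.

For $d>3$, generate a uniform direction by choosing a uniform three-dimensional subspace $L$ and then a uniform $\theta$ in $L$. For $\theta\in L$, the section volumes of $C$ are the plane integrals of the marginal of $1_C$ on $L$, which is log-concave. So $\nu$ is a mixture of laws satisfying (1.3). Q.E.D.

*Proof of Corollary 1.2.* Taking $\epsilon=\pi/|t|$ in (1.3) gives $|\tilde\nu(t)|\lesssim(1+|t|)^{-1/2}$. For the ball,
$$\tilde\nu_\circ(t)=\Gamma(\tfrac32)\Gamma(1+it)/\Gamma(\tfrac32+it).$$
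This has no real zeros, so its modulus is $\asymp(1+|t|)^{-1/2}$ by Stirling's formula. Plancherel's theorem gives the first assertion. The nonzero eigenvalues of $KRK^*$ are those of $R^{1/2}K^*KR^{1/2}$, and the min–max principle gives the second. Q.E.D.

The lower bounds on the risk need three more facts. Put
$$\Lambda(\epsilon)=\sup_z\nu[z,z+\epsilon],\qquad z_-=\inf M .$$
Note that $z_->-\infty$, since $C$ contains a ball.

**Lemma 3.1.** *Let $C\subset\mathbb R^3$ be a convex body.*

(i) $\Lambda(\epsilon)\lesssim\sqrt\epsilon$.

(ii) *If $C$ has no plateau, then $\Lambda(\epsilon)\ll\sqrt\epsilon$ as $\epsilon\downarrow0$.*

(iii) *The distribution function of $\nu$ is convex on $(-\infty,z_-]$.*

*Proof.* Let $\epsilon\le\eta\le1$ and $I=[z-\eta,z+3\eta]$. Consider the trapezoid that equals 1 on $[z,z+\epsilon]$ and vanishes outside $[z-\epsilon,z+2\epsilon]$. Let $\phi'$ be this trapezoid minus a triangle of the same area on $[z+2\eta,z+3\eta]$.

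Then $\phi$ may be taken to have support in $I$, with $\|\phi\|_\infty\le2\epsilon$ and $-4\epsilon/\eta\le\phi'\le1$. With $\delta=\sqrt\epsilon$, (2.6) gives
$$\nu[z,z+\epsilon]\lesssim\sqrt\epsilon\;\sigma\{|M-z|\le5\eta\}+\eta^{-1}\epsilon\log(e/\epsilon).$$
The choice $\eta=1$ proves (i). If the law of $M$ has no atoms, then $\sup_z\sigma\{|M-z|\le5\eta\}\to0$ as $\eta\downarrow0$. This proves (ii).

For each $\theta$, $u(\theta,\cdot)$ is concave. Hence the length of $\{s:u(\theta,s)\ge z\}$ is a concave function of $z\le M(\theta)$. Averaging over $\theta$ proves (iii). Q.E.D.

## 4. Convergence rates.

Constants may now depend on $C$ and $k$. Fix a nonnegative $g_0\in C_c^\infty(0,1)$ that is positive on $[\frac15,\frac45]$ and has $\|g_0^{(k)}\|_2\le\frac12$.

*Proof of Theorem 1.3(a) and (b).* Let $\psi\in C_c^\infty(0,1)$ be nonzero with $\int\psi=0$. For an integer $m\ge1$, put $\epsilon=1/(5m)$ and
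$$h_j(x)=\epsilon^k\psi\Big(\frac{x-2/5}\epsilon-j\Big),\qquad g_\xi=g_0+\sum_{j=0}^{m-1}\xi_jh_j,\qquad\xi\in\{0,1\}^m .$$
Scale $\psi$ by a small constant, independent of $m$. Then every $g_\xi$ lies in $\mathcal G$, and $g_\xi\gtrsim1$ on $[\frac15,\frac45]$.

Each $h_j$ has integral zero and is supported in an interval of length $\epsilon$. So (1.3) gives
$$\|Kh_j\|_1\lesssim\sqrt\epsilon\,\|h_j\|_1\lesssim\epsilon^{k+3/2}.\tag{4.1}$$
We claim also that
$$|Kh_j(z)|\lesssim\epsilon^k\{\Lambda(\epsilon)+\epsilon\}\,Kg_\xi(z),\qquad z\in\mathbb R.\tag{4.2}$$

Indeed, $Kg_\xi(z)\gtrsim\nu[z-\frac45,z-\frac15]$. Also $|Kh_j(z)|\lesssim\epsilon^k\nu(J)$ for an interval $J\subset[z-\frac35,z-\frac25]$ of length $\epsilon$. If $z-\frac15\le z_-$, Lemma 3.1(iii) gives
$$\nu(J)\le5\epsilon\,\nu[z-\tfrac25,z-\tfrac15],$$
and (4.2) follows.

Otherwise we may assume $\nu(J)>0$. Then $J$ contains a point $y$ of the compact set $\operatorname{supp}\nu\cap[z_--1,\infty)$. On that set $\nu(y-\frac15,y+\frac15)$ is positive and lower semicontinuous, hence bounded below. Thus $Kg_\xi(z)\gtrsim1$, and (4.2) holds again.

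Poisson processes with intensities $f_1$ and $f_0$ have Kullback–Leibler divergence at most $\int(f_1-f_0)^2/f_0$. By (4.1) and (4.2), the divergence between neighboring vertices $\xi$ is
$$\lesssim b\,\epsilon^{2k+2}\,\frac{\Lambda(\epsilon)+\epsilon}{\sqrt\epsilon}.\tag{4.3}$$

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if these divergences are at most 1, every estimate of $\xi$ has maximal expected Hamming error $\gtrsim m$. The $h_j$ have disjoint supports, so in that case
$$\mathcal R_b(C)\gtrsim m\|h_0\|_2^2\gtrsim\epsilon^{2k}.$$

Choose $m$ so that $\epsilon\,b^{1/(2k+2)}\to a$. By Lemma 3.1(i), the divergences are eventually below 1 if $a$ is small enough. This proves (a). Without a plateau, Lemma 3.1(ii) allows every $a>0$. This proves (b). Q.E.D.

For part (c), $\tilde\nu$ may have real zeros. It is known that zeros need not slow deconvolution under support or moment restrictions; see Belomestny and Goldenshluger (2021).

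We use the Logvinenko–Sereda theorem (see Kovrijkine, 2001). Call $S\subset\mathbb R$ *thick* if, for some $L$, its intersections with all intervals of length $L$ have measure bounded below. The theorem states that then $\int_S|\tilde f|^2\gtrsim\int|\tilde f|^2$ for all $f\in L_2$ supported in $[0,2]$.

**Lemma 4.1.** *Under the hypotheses on $C$ in Theorem 1.3(c), all $h\in L_2$ supported in $[0,1]$ satisfy*
$$\|Kh\|_2^2\gtrsim\int\frac{|\tilde h(t)|^2}{1+|t|}\,dt .$$

*Proof.* For each $\theta$, $A(\theta,\cdot)$ is $C^2$ where it is positive, and it vanishes at the ends of its support. By positive curvature, the midpoint of any $x,x'\in C$ is the center of a ball in $C$ of radius $\gtrsim|x-x'|^2$. The planar Brunn–Minkowski inequality then gives $-(\sqrt A)_{ss}\gtrsim1$. Hence $\kappa=-u_{ss}\gtrsim1$ uniformly.

Let $s^*(\theta)$ maximize $u(\theta,\cdot)$, and let $\kappa^*(\theta)$ be the value of $\kappa$ there. Let $t>0$. Where $|s-s^*|\ge L/\sqrt t$, the derivative $u_s$ is monotone and $|u_s|\gtrsim L/\sqrt t$. One integration by parts shows that this range contributes $O(L^{-1}t^{-1/2})$ to $\int e^{itu}ds$. In particular, $\sqrt t\int e^{itu}ds$ is uniformly bounded.

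On the remaining range, apply Taylor's formula. Letting $t\to\infty$ and then $L\to\infty$ gives
$$\sqrt t\,e^{-itM(\theta)}\int e^{itu}ds\to e^{-i\pi/4}\{2\pi/\kappa^*(\theta)\}^{1/2}.$$
By dominated convergence,
$$\sqrt t\,\tilde\nu(t)=e^{-i\pi/4}\tilde\rho(t)+o(1),\qquad t\to\infty,\tag{4.4}$$
where $\rho$ is the image of $\bar w^{-1}(2\pi/\kappa^*)^{1/2}d\sigma$ under $M$.

The plateau gives $\rho$ an atom at some $z_0$. Uniformly in $T$,
$$\Big|\frac1L\int_T^{T+L}\tilde\rho(t)e^{-itz_0}dt-\rho\{z_0\}\Big|\le\int_{z\ne z_0}\min\Big(1,\frac2{L|z-z_0|}\Big)\rho(dz),$$
and the right side tends to 0 as $L\to\infty$. Since $\tilde\rho$ is bounded, the set where $|\tilde\rho|\ge\rho\{z_0\}/4$ is thick. By (4.4) and symmetry in $t$, we have $|\tilde\nu(t)|^2\gtrsim(1+|t|)^{-1}$ on a thick set $S$.

Let $q(x)=x^{-1/2}1_{(0,1)}(x)$. As $q$ is decreasing, $\operatorname{Im}\tilde q(t)>0$ for $t>0$. Also $\tilde q(0)=2$ and $|t|^{1/2}|\tilde q(t)|\to\sqrt\pi$. Thus $|\tilde q(t)|^2\asymp(1+|t|)^{-1}$. The Logvinenko–Sereda theorem, applied to $q*h$, gives
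$$\|Kh\|_2^2\gtrsim\int_S|\tilde q\tilde h|^2\gtrsim\int|\tilde q\tilde h|^2 .$$
Q.E.D.

*Proof of Theorem 1.3(c).* Put $T=b^{1/(2k+2)}$, so that $\lambda=T^{-2k-1}$. Give $\mathcal X$ the inner product
$$[f,h]=\langle Kf,Kh\rangle+\lambda\langle f^{(k)},h^{(k)}\rangle .$$
By Lemma 4.1, $[h,h]\gtrsim\int|\tilde h|^2W$, where $W(t)=(1+|t|)^{-1}+\lambda t^{2k}$. Since $\inf W\gtrsim1/T$ and $\int dt/W\lesssim T^2$,
$$\|h\|_2^2\lesssim T\,[h,h],\qquad\|h\|_\infty^2\lesssim T^2[h,h].\tag{4.5}$$

The minimizer of (1.2) is determined by $[\hat g_\lambda,h]=\langle Y,Kh\rangle$ for all $h\in\mathcal X$. Let $\Pi$ denote averaging over the bins, so that $EY=\Pi Kg$. For $g\in\mathcal G$ we have $\|g\|_\infty\le\|g'\|_2\le1$. Hence $\|Kg\|_\infty\le1$ and $\|\Pi Kg-Kg\|_2\le\Delta$.

The bias $f=E\hat g_\lambda-g$ satisfies
$$[f,h]=\langle\Pi Kg-Kg,Kh\rangle-\lambda\langle g^{(k)},h^{(k)}\rangle .$$
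Taking $h=f$ gives $[f,f]\le\Delta^2+\lambda\le2\lambda$. By (4.5), $\|f\|_2^2\lesssim T^{-2k}$.

Let $r_x$ represent evaluation at $x$ in the inner product $[\cdot,\cdot]$. Then $\hat g_\lambda(x)=\langle Y,Kr_x\rangle$, and $[r_x,r_x]\lesssim T^2$ by (4.5). Therefore
$$\operatorname{Var}\hat g_\lambda(x)=\frac1b\int(\Pi Kr_x)^2Kg\le\frac{[r_x,r_x]}b\lesssim\frac{T^2}b=T^{-2k}.$$
Integrating over $[0,1]$ bounds the risk by a multiple of $T^{-2k}=b^{-k/(k+1)}$. Part (a) gives the matching lower bound. Q.E.D.

For the next proof and for Section 5, let $C$ be symmetric about 0 with radial function $\varrho$. Its largest sections are central, so
$$e^{M(\theta)}=\frac12\int_{S^2\cap\theta^\perp}\varrho^2.\tag{4.6}$$
Integration over great circles, the Funk transform, is a linear homeomorphism of the even $C^\infty$ functions on $S^2$ (Gardner, 2006, Appendix C). It commutes with rotations.

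*Proof of Corollary 1.4.* Balls satisfy the hypotheses of Theorem 1.3(c). Conversely, if the rate holds, there is a plateau by Theorem 1.3(b). By (4.6), $M$ is real analytic, so it is constant. Injectivity of the Funk transform makes $\varrho$ constant. Q.E.D.

## 5. Nearly spherical particles with no polynomial rate.

Write $x=|\theta_3|$, which is uniform on $[0,1]$ under $\sigma$. Let $\mathcal M$ be the set of nondecreasing $M\in C^\infty[0,1]$ whose derivatives of all positive orders vanish at 0 and 1. It is a closed subset of a Fréchet space. For $M\in\mathcal M$, the function $M(|\theta_3|)$ is smooth and even on $S^2$.

Let $\mathcal U$ be a small open neighborhood in $\mathcal M$ of the constant $\log\pi$. For $M\in\mathcal U$, (4.6) has a unique positive even solution $\varrho$. It is smooth, depends continuously on $M$, and is as close to 1 as we wish.

So $\varrho$ defines a symmetric convex body of revolution $C_M$ with positive curvature, lying between the balls of radii $\frac12$ and 2. The log maximal section function of $C_M$ is $M(|\theta_3|)$. We write $\nu_M$ and $K_M$ for its kernel and operator. We shall show that the conclusion of Theorem 1.5 holds for a residual set of $M$ in the Baire space $\mathcal U$.

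**Lemma 5.1.** *For $M\in\mathcal U$ and $t>0$,*
$$\tilde\nu_M(t)=\Big(\frac\pi{it}\Big)^{1/2}\int_0^1e^{itM(x)}a_M(x,1/t)\,dx.\tag{5.1}$$
*Here $a_M(|\theta_3|,v)$ is smooth on $S^2\times\mathbb R$, it depends continuously on $M$ in the $C^\infty$ topology, and $a_M(x,0)>0$.*

*Proof.* As in Lemma 4.1, $\kappa>0$. So $r=\operatorname{sgn}(s)(M-u)^{1/2}$ is a smooth change of variable from $s$ to $r\in\mathbb R$. Put $J(x,r)=\bar w^{-1}\partial s/\partial r>0$.

We check that $J$ is a Schwartz function of $r$. Near a point of tangency, the Morse lemma gives coordinates $y\in\mathbb R^2$ in which the depth of the boundary below the tangent plane is $|y|^2$. The section at depth $\tau$ has area $\int_{|y|^2\le\tau}j(y)\,dy$, with $j$ smooth and positive. This is a smooth function of $\tau\ge0$ with positive derivative.

So near each end of its range, $s$ is a smooth function of $\theta$ and $A=e^{M-r^2}$, up to $A=0$. Hence $J$ and all its derivatives in $(\theta,r)$ decrease rapidly in $r$. The implicit functions and local Morse coordinates used here depend continuously on $\varrho$ in $C^\infty$. Thus $J$ depends continuously on $M$ in every Schwartz seminorm.

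Finally, $\tilde\nu_M(t)=\int_0^1e^{itM(x)}\int e^{-itr^2}J\,dr\,dx$. Fourier inversion in $r$ gives (5.1) with
$$a_M(x,v)=\frac1{2\pi}\int e^{iv\xi^2/4}\tilde J(x,\xi)\,d\xi,\qquad a_M(x,0)=J(x,0).$$
Q.E.D.

Call $M\in\mathcal U$ *special* if, for some $\delta\in(0,\frac12)$ and $\gamma>0$, it has the following form.

- It is constant on $[0,\delta]$ and on $[1-\delta,1]$, and $M'>0$ between these intervals.
- Just to the right of $\delta$, $M(x)=M(0)+\gamma e^{-1/(x-\delta)}$.
- Just to the left of $1-\delta$, $M(x)=M(1)-\gamma e^{-1/(1-\delta-x)}$.

Special functions are dense in $\mathcal U$. To see this, multiply $M'$ by a rescaled smooth cutoff that equals 1 on $[3\delta,1-3\delta]$ and vanishes outside $[2\delta,1-2\delta]$. As $M'$ is flat at the ends, the change tends to 0 in $C^\infty$ with $\delta$. Then integrate, and add a small multiple of a function of the stated form.

The bodies of special functions satisfy Theorem 1.3(c). The next lemma deforms their two plateaus to give $\tilde\nu$ a near zero of high order. Choosing a phase to annihilate finitely many integrals is in the spirit of Lazarev and Lieb (2013).

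**Lemma 5.2.** *Let $M$ be special and let $n\ge1$ be an integer. For large $T$ there are $M_T\in\mathcal U$, with $M_T\to M$ as $T\to\infty$, such that*
$$|\tilde\nu_{M_T}(t)|\lesssim T^{-n}(1+|t-T|)^n,\qquad t\in\mathbb R.\tag{5.2}$$
*The constant depends only on $M$ and $n$.*

*Proof. Step 1: a family of deformations.* Put $\mu(dx)=a_M(x,0)\,dx$ and
$$Z(v)=\big((iv)^je^{iv}\big)_{0\le j<n}\in\mathbb C^n .$$
A nonzero real linear functional of $Z(v)$ has the form $\operatorname{Re}\{p(v)e^{iv}\}$, with $p$ a nonzero polynomial. It therefore takes both signs on $(-\infty,0]$. Hence 0 is interior to the convex hull of finitely many points $Z(v_l)$, where $v_1<\dots<v_L\le0$.

For some $r_0>0$, there are then weights $w_l(\zeta)>0$, affine in $\zeta\in\mathbb C^n$, such that
$$\sum_lw_l(\zeta)=\mu[0,\delta],\qquad\sum_lw_l(\zeta)Z(v_l)=\zeta,\qquad|\zeta|\le r_0 .$$

Take the nondecreasing step function on $[0,\delta]$ that equals $v_l$ on an interval of $\mu$-mass $w_l(\zeta)$. Reset it to $v_1$ on $(-\infty,2\eta]$ and to 0 on $[\delta-2\eta,\infty)$. Convolve it with a smooth probability density supported in $[-\eta,\eta]$, and call the result $q_\zeta$.

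The function $q_\zeta$ is smooth and nondecreasing. It is constant near 0, vanishes on $[\delta,1]$, and depends continuously on $\zeta$ in $C^\infty$. It differs from the step function on a set of length $O(L\eta)$. For a small fixed $\eta$, therefore,
$$\Big|\int_0^\delta Z(q_\zeta)\,d\mu-\zeta\Big|\le r_0/2,\qquad|\zeta|\le r_0.\tag{5.3}$$

Construct $q^*_{\zeta'}$, $|\zeta'|\le r_1$, in the same way on $[1-\delta,1]$, using values $v_l\ge0$, so that it vanishes on $[0,1-\delta]$. The functions
$$M+(q_\zeta+q^*_{\zeta'})/T\tag{5.4}$$
belong to $\mathcal M$. They tend to $M$ uniformly in $(\zeta,\zeta')$, so they lie in $\mathcal U$ for large $T$. Their amplitudes $a$ in (5.1) tend to $a_M$, with all derivatives, uniformly in $(\zeta,\zeta')$.

*Step 2: the transform near $T$.* Write $t=\tau T$, with $\frac12\le\tau\le2$. Take a smooth partition of unity $\chi_0+\chi+\chi_1=1$ on $[0,1]$. Here $\chi_0=1$ near $[0,\delta]$, $\chi_1=1$ near $[1-\delta,1]$, and each is supported where the corresponding explicit formulas for $M$ hold.

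On the support of $\chi$, the phase (5.4) equals $M$ and has no critical point. Integrating by parts $n$ times there, the integral in (5.1) becomes
$$e^{itM(0)}\Phi_0(\tau)+e^{itM(1)}\Phi_1(\tau)+O(T^{-n}).\tag{5.5}$$
With $f=M-M(0)$, the first function is
$$\Phi_0(\tau)=\int_0^\delta e^{i\tau q_\zeta}\,a\Big(x,\frac1{\tau T}\Big)dx+\int_\delta^1\chi_0\,e^{i\tau Tf}\,a\Big(x,\frac1{\tau T}\Big)dx,$$
and $\Phi_1$ is analogous.

In the second integral, $f=(x-\delta)^2f'$. Hence
$$\tau\partial_\tau e^{i\tau Tf}=(x-\delta)^2\partial_xe^{i\tau Tf}.$$
Integration by parts produces no boundary terms. So each of the first $n$ derivatives in $\tau$ of that integral is an integral of the same form, with an amplitude uniformly bounded in $C^1$.

Such integrals tend to 0 uniformly as $T\to\infty$. Indeed, a short interval next to $\delta$ contributes little, and on the rest one can integrate by parts once more. Thus
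$$\Phi_0(\tau)\to\int_0^\delta e^{i\tau q_\zeta}d\mu\quad\text{in }C^n[\tfrac12,2],\tag{5.6}$$
uniformly in $(\zeta,\zeta')$. The corresponding statement holds for $\Phi_1$.

*Step 3: choice of the parameters.* For $l=0,1$, put $D_l=(\Phi_l^{(j)}(1))_{0\le j<n}$. These vectors are continuous in $(\zeta,\zeta')$. By (5.3) and (5.6), for large $T$ the map
$$(\zeta,\zeta')\mapsto(\zeta-D_0,\ \zeta'-D_1)$$
sends $\{|\zeta|\le r_0,\ |\zeta'|\le r_1\}$ into itself. Brouwer's theorem gives a fixed point, and there $D_0=D_1=0$. Let $M_T$ be the corresponding function (5.4).

By Taylor's formula and (5.6), $|\Phi_l(\tau)|\lesssim|\tau-1|^n$. With (5.5), this proves (5.2) on $[T/2,2T]$. For other $t$ we have $|t-T|\ge T/2$, and (5.2) follows from $|\tilde\nu|\le1$. Q.E.D.

*Proof of Theorem 1.5.* Fix a nonzero real $\psi\in C_c^\infty(\frac15,\frac45)$, and put $h_T(x)=\psi(x)\cos Tx$. Define
$$\mathcal U_n=\{M\in\mathcal U:\ \|K_Mh_T\|_1<T^{-n}\text{ for some }T>n\}.$$
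The law $\nu_M$ is weakly continuous in $M$, so $K_Mh_T$ is continuous in $L_1$ for each $T$. Hence $\mathcal U_n$ is open.

To prove density, apply Lemma 5.2 to a special $M$, with $n+1$ in place of $n$. Since $\tilde\psi$ decreases rapidly, Plancherel's theorem gives $\|K_{M_T}h_T\|_2\lesssim T^{-n-1}$.

For all bodies in our family, $\nu$ is supported in $(-\infty,3]$. Concavity of $\sqrt A$ in $s$ also gives $\nu(-\infty,z]\le2e^{z/2}$. Splitting the line at $-T$, we obtain
$$\|K_{M_T}h_T\|_1\lesssim T^{1/2}T^{-n-1}+e^{-T/2}\ll T^{-n}.$$
So $M_T\in\mathcal U_n$ for large $T$, and $\mathcal U_n$ is dense.

By Baire's theorem there is an $M\in\bigcap_n\mathcal U_n$. For each $n$, take $T>n$ as in the definition of $\mathcal U_n$, and put $b_n=T^n$.

Fix $k$. For a small $c\in(0,1]$ independent of $n$, both $g_0$ and $g_0+cT^{-k}h_T$ lie in $\mathcal G$. For large $n$, their squared distance is $\gtrsim T^{-2k}$. At $b=b_n$, the two intensities differ by at most 1 in $L_1$. The two Poisson processes can therefore be coupled to agree with probability at least $e^{-1}$. Hence
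$$\mathcal R_{b_n}(C_M)\gtrsim T^{-2k}=b_n^{-2k/n},$$
with a constant independent of $n$. Since $b_n\to\infty$, the theorem follows. Q.E.D.

## REFERENCES

ANTONIADIS, A., FAN, J., and GIJBELS, I. (2001). A wavelet method for unfolding sphere size distributions. *Canad. J. Statist.* 29 251–268.

BELOMESTNY, D., and GOLDENSHLUGER, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* 49 615–649.

BOGACHEV, V. I., KOSOV, E. D., and ZELENOV, G. I. (2018). Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy–Landau–Littlewood inequality. *Trans. Amer. Math. Soc.* 370 4401–4432.

BRANDOLINI, L., HOFMANN, S., and IOSEVICH, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.* 13 671–680.

CARBERY, A., CHRIST, M., and WRIGHT, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12 981–1015.

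GARDNER, R. J. (2006). *Geometric Tomography*, 2nd ed. Cambridge University Press, Cambridge.

GOLUBEV, G. K., and ENIKEEVA, F. N. (2001). Asymptotically efficient smoothing in the Wicksell problem under squared losses. *Probl. Inf. Transm.* 37 28–45.

HENSTOCK, R., and MACBEATH, A. M. (1953). On the measure of sum-sets, I. *Proc. London Math. Soc.* (3) 3 182–194.

JOHNSTONE, I. M., and SILVERMAN, B. W. (1991). Discretization effects in statistical inverse problems. *J. Complexity* 7 1–34.

KISEĽÁK, J., and BALUCHOVÁ, G. (2019). On particle-size distribution of convex similar bodies in $\mathbb R^3$. arXiv:1912.01663.

KOVRIJKINE, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129 3037–3047.

LAZAREV, O., and LIEB, E. H. (2013). A smooth, complex generalization of the Hobby–Rice theorem. *Indiana Univ. Math. J.* 62 1133–1141.

NAZAROV, F., RYABOGIN, D., and ZVAVITCH, A. (2014). An asymmetric convex body with maximal sections of constant volume. *J. Amer. Math. Soc.* 27 43–68.

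NOURDIN, I., and POLY, G. (2013). Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.* 123 651–674.

NYCHKA, D. W., and COX, D. D. (1989). Convergence rates for regularized solutions of integral equations from discrete noisy data. *Ann. Statist.* 17 556–572.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 335–343.

SANTALÓ, L. A. (1976). *Integral Geometry and Geometric Probability*. Addison-Wesley, Reading.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VAN DER JAGT, T., JONGBLOED, G., and VITTORIETTI, M. (2023). Existence and approximation of densities of chord length- and cross section area distributions. arXiv:2305.02864.

VAN DER JAGT, T., JONGBLOED, G., and VITTORIETTI, M. (2024). Stereological determination of particle size distributions for similar convex bodies. *Electron. J. Statist.* 18. arXiv:2305.02856.

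WICKSELL, S. D. (1925). The corpuscle problem: a mathematical study of a biometric problem. *Biometrika* 17 84–99.
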